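\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Li}{Li}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\one{\mathbf{1}}

\begin{document}

\title{Long-Horizon Optimal Control of a Harmonic Oscillator Ensemble with Bounded Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuum of undamped harmonic oscillators whose frequencies fill a band $[-\beta,\beta]$. They start from the common state $(1,0)$ and are steered as close as possible to the origin, in the $L_2$ sense, by one control of amplitude at most $A$. Li posed this problem and found numerically that the optimal controls are square waves. We identify these square waves when $A$ and $\beta$ are fixed and the duration $T$ tends to infinity. The optimal cost decreases to a positive floor, which it exceeds by $(2\eta^2/\pi+o(1))T^{-1}\log T$, where $\eta>0$ is the limiting terminal distance of the oscillators at the band edge. Away from its two ends, the optimal pulse oscillates at the band-edge frequency with an explicit logarithmic chirp. This locates the switching times there up to $o(1)$ in terms of $\eta$ and one phase constant. The total number of switches exceeds the time-bandwidth number $\beta T/\pi$ by $(3/(2\pi^2)+o(1))\log^2T$, with a coefficient independent of $A$ and $\beta$, and we expand it up to an error $o(\log T)$. The count is an analogue, for an amplitude constraint, of the Landau--Widom law for prolate spheroidal wave functions.
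\end{abstract}

\section{Introduction}
\label{sec:intro}

A radio-frequency pulse in magnetic resonance has to act on a whole band of resonance frequencies, and the amplifier that produces it has a peak limit. The same situation arises when an open-loop input must bring to rest a vibrating structure whose frequency is known only to lie in an interval. The basic model in both cases is a continuum of harmonic oscillators driven by a common bounded input. When the accuracy of a pulse is inadequate and its amplitude cannot be raised, the remaining option is to make it longer.

Li \cite{Li} showed that this ensemble is approximately controllable when the input is unconstrained, and expressed the minimum-energy controls through prolate spheroidal wave functions. He then imposed an amplitude bound \cite[Problem 2]{Li}, showed that the resulting problem is convex, and solved a discretization for four durations. The computed controls are square waves. In this article we ask what these square waves are. How often and when do they switch, and how much is gained by a longer pulse?

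Subsequent work on linear ensembles includes reachability criteria \cite{DS} and synthesis by singular value decomposition \cite{ZL}. Miao and Li \cite{ML} gave projection algorithms that accommodate amplitude bounds. Beauchard, Coron and Rouchon \cite[Section 2]{BCR} described the states of the oscillator ensemble that can be steered to the origin by integrable controls. Long bounded controls have been studied mainly in finite dimensions. Fedorov and Ovseevich \cite{FO} constructed asymptotically time-optimal controls for finitely many oscillators. Dalin, Ovseevich and Margaliot \cite{DOM} obtained the linear growth rate of the number of switches, or a lower bound for it, from the mean motion of the switching function. There the switching function is an exponential polynomial. For a continuum it is a band-limited function determined by a nonlinear integral equation, and we know of no earlier asymptotic description of its zeros.

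We give such a description. The number of switches turns out to be
\[
\frac{\beta T}{\pi}+\frac{3}{2\pi^2}\log^2T-\frac1{\pi^2}\log T\log\log T+O(\log T),
\]
and we also identify the coefficient of $\log T$, the individual switching times away from the ends of the pulse, and the rate at which the cost approaches its limit. For comparison, Landau and Widom \cite{LW} proved that the operator of time and band limiting to $[0,T]$ and $[-\beta,\beta]$ has
\[
\frac{\beta T}{\pi}+\frac1{\pi^2}\log\frac{1-\epsilon}{\epsilon}\,\log T+o(\log T)
\]
eigenvalues above a fixed level $\epsilon\in(0,1)$. That theorem describes the singular system used for the unconstrained problem. The amplitude-constrained problem is nonlinear, and our proof does not use a singular system.

The dual of our problem is an extremal problem for point evaluation of band-limited functions, with an $L_2$ term on the line and an $L_1$ term on $[0,T]$. The pure $L_1$ problem on the whole line is that of H\"ormander and Bernhardsson, solved by Bondarenko, Ortega-Cerd\`a, Radchenko and Seip \cite{BORS}; see \cite{Gor} for higher dimensions. We borrow from that subject the idea of multiplying the extremal function by a Cauchy transform of its sign pattern \cite[Section 2]{BORS}. There the product is a rational function. Here it is only a self-map of the upper half-plane, and the main step is to prove that it is nearly constant. We also use the classical exponential transform of a Cauchy integral from the Markov moment problem \cite{KN}.

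Section \ref{sec:basics} formulates the problem and derives its dual and the error floor. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:long} draws consequences for the limiting pulse and for minimum-time control. Two technical lemmas are proved in the appendices.

\section{Basics of Bounded Ensemble Control}
\label{sec:basics}

We identify the plane with $\C$, so that the ensemble reads
\begin{equation}
\label{eq:sys}
\frac{d}{dt}p(t,\omega)=i\omega\,p(t,\omega)+\alpha(t),\qquad p(0,\omega)=1,\qquad \omega\in[-\beta,\beta].
\end{equation}
With $\hat\alpha(\omega)=\int e^{-i\omega t}\alpha(t)\,dt$, a control supported in $[0,T]$ gives $p(T,\omega)=e^{i\omega T}(1+\hat\alpha(\omega))$.

\begin{problem}[{\cite[Problem 2]{Li}}]
\label{prob}
\rm Given $A,\beta,T>0$, minimize $\int_{-\beta}^{\beta}|p(T,\omega)|^2d\omega$ over measurable $\alpha:[0,T]\to\C$ with $|\alpha|\le A$. Denote the minimum by $J(T)$.
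\end{problem}

Rescaling time replaces $(\beta,A,T)$ by $(1,A/\beta,\beta T)$ and divides the cost by $\beta$. \emph{In all propositions, lemmas and proofs we therefore take $\beta=1$.} To compare the durations $T$ and $2T$ we allow the more general constraint $|\alpha|\le a$, where
\begin{equation}
\label{eq:profile}
a=A\,\one_{[0,T]}+\lambda A\,\one_{(T,2T]},\qquad 0\le\lambda\le1.
\end{equation}
The notations $C$, $O(\cdot)$ and $\lesssim$ refer to constants depending only on $A$. Let $PW$ be the space of entire functions in $L_2(\R)$ with spectrum in $[-1,1]$. Norms are those of $L_2(\R)$, and integrals without limits are over $\R$.

\subsection{The Switching Function}

\begin{prop}
\label{prop:dual}
There is a unique minimizer $\alpha$ of $\int_{-1}^1|1+\hat\alpha|^2$ subject to $|\alpha|\le a$, and it is real. Put
\begin{equation}
\label{eq:f}
r=1+\hat\alpha,\qquad f(z)=\frac1{2\pi}\int_{-1}^1r(\omega)e^{i\omega z}d\omega,\qquad V=\tfrac12\|f\|^2 .
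\end{equation}
Then the minimum is $4\pi V$ and $\alpha=-a\sgn f$. The function $v=f+a\sgn f$ satisfies
\begin{equation}
\label{eq:rep}
\int vg\,dt=g(0),\qquad g\in PW.
\end{equation}
For real $g\in PW$,
\begin{equation}
\label{eq:dual}
D_a(g):=g(0)-\tfrac12\|g\|^2-\int a|g|\,dt\ \le\ V-\tfrac12\|f-g\|^2,
\end{equation}
with equality at $g=f$.
\end{prop}
{\it Proof.} A minimizer exists by weak compactness. Strict convexity determines $\hat\alpha$ on $[-1,1]$, and this determines $\alpha$ because $\hat\alpha$ is entire. Since $\bar\alpha$ has the same cost, $\alpha$ is real, and so is $f$ on $\R$. Plancherel's theorem gives the value $4\pi V$ and the identity $\int fg=g(0)+\int\alpha g$ for $g\in PW$.

The first-order condition is $\int f(\tilde\alpha-\alpha)\ge0$ for every real admissible $\tilde\alpha$. The entire function $r$ tends to $1$ along $\R$, so $f\not\equiv0$ and the zeros of $f$ are isolated. Hence $\alpha=-a\sgn f$, and (\ref{eq:rep}) follows. Finally,
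\[
D_a(g)=V-\tfrac12\|f-g\|^2-\int(a|g|+\alpha g)\,dt,
\]
where the last integrand is nonnegative and vanishes for $g=f$. \hfill$\Box$

\subsection{The Error Floor}

Finitely many oscillators with distinct frequencies can be brought exactly to rest with any amplitude bound, given enough time \cite{LM}. For the continuum this fails, even approximately. The obstruction is elementary and is related to the analyticity argument in \cite{BCR}. We need the following uniform version.

\begin{prop}
\label{prop:floor}
For all $T$ and $\lambda$, $V\ge V_*:=\frac18\,(64Ae^{64A}+A^{-1})^{-1}$.
\end{prop}
{\it Proof.} Let $g(t)=(\sin w/w)^4$ with $w=\frac14\sqrt{t(t+64A)}$. Then $g\in PW$ and $g(0)=1$. For $t>0$ we have $0\le g(t)\le\min\{1,(4At)^{-2}\}$, so $A\int_0^\infty g\le\frac12$. The function $g$ is symmetric about $-32A$ and is at most $e^{32A}$ on $[-64A,0]$. Thus $\|g\|^2\le64Ae^{64A}+A^{-1}$. Apply (\ref{eq:dual}) to $g/(2\|g\|^2)$. \hfill$\Box$

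\begin{rmk}
\rm The floor is indeed exponentially small for large $A$. Let $n=\lfloor A/2\rfloor\ge1$ and $\alpha(t)=-2e^{-2t}\mathcal L^{(1)}_{n-1}(2t)$ for $t>0$, where $\mathcal L^{(1)}_{n-1}$ is a Laguerre polynomial. Then $1+\hat\alpha=(i\omega/(2+i\omega))^n$. The classical bound $|\mathcal L^{(1)}_{n-1}(x)|\le ne^{x/2}$ for $x\ge0$ gives $|\alpha|\le Ae^{-t}$. Truncating this control shows that $\lim_{T\to\infty}J(T)\le2\cdot5^{-n}$.
\end{rmk}

We will use the following notation throughout:
\begin{equation}
\label{eq:rho}
\rho=vf=f^2+a|f|,\qquad \sigma=\tfrac12f^2+a|f|,\qquad c=\int\sigma\,dt=f(0)-V.
\end{equation}
The last equality is (\ref{eq:rep}) with $g=f$. The zero control has cost $2$, so $\|f\|^2\le1/\pi$. Together with (\ref{eq:f}) and Proposition \ref{prop:floor}, this gives
\begin{equation}
\label{eq:basic}
|f(z)|,\ |f'(z)|\le\frac{e^{|\im z|}}{\pi},\qquad V_*\le c\le\frac1\pi,\qquad f(0)\ge2V_*,\qquad f\ge V_*\ \text{ on }[0,\pi V_*].
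\end{equation}

\section{Switching Times and Optimal Cost}
\label{sec:main}

By Proposition \ref{prop:dual} and (\ref{eq:basic}), the optimal control in Problem \ref{prob} starts at $-A$ and alternates between $-A$ and $A$. Let $0<t_1<\dots<t_{N(T)}<T$ be its switching times, and let $\Li_2(x)=\sum_{j\ge1}x^j/j^2$.

\begin{thm}
\label{thm:main}
Fix $A,\beta>0$, and let $p$ be the optimal trajectory in Problem \ref{prob}. The limits
\[
J_\infty=\lim_{T\to\infty}J(T),\qquad \eta=\lim_{T\to\infty}|p(T,\pm\beta)|
\]
exist and are positive. Put $\kappa=4A/\eta$ and $L=\log(\kappa T)$. As $T\to\infty$, the following hold with constants depending only on $A$ and $\beta$.
\begin{enumerate}
\item[(i)] The optimal cost is
\[
J(T)=J_\infty+\frac{2\eta^2}{\pi}\,\frac{\log T}{T}+O\Big(\frac{\log\log T}{T}\Big).
\]
\item[(ii)] There are real numbers $\theta_T$, converging to a limit $\theta$, such that the phase
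\[
\varphi_T(t)=\beta t+\frac{\log^2(\kappa t)}{2\pi}+\frac1\pi\Big[L\log\frac{T}{T-t}+\Li_2\Big(\frac tT\Big)\Big]+\theta_T
\]
satisfies, for every $k$ with $t_k\le T-2/\beta$,
\[
\varphi_T(t_k)=k\pi+O\Big(t_k^{-1/4}+(T-t_k)^{-1/4}+\frac{\log^2T}{T-t_k}\Big).
\]
\item[(iii)] The number of switches is
\[
N(T)=\frac{\beta T}{\pi}+\frac{L^2}{2\pi^2}+\frac{L}{\pi^2}\log\frac{2\pi e\beta T}{L}+o(\log T).
\]
\end{enumerate}
\hfill$\blacksquare$
\end{thm}

The proof rests on several properties of the switching function in the complex plane, which we establish first.

\subsection{Preliminaries}

Write $z=x+iy$, $\C_+=\{y>0\}$, $g^*(z)=\overline{g(\bar z)}$ and $\ell(z)=\log(3+|z|)$. The Poisson integral is $P[g](z)=\frac y\pi\int g(t)|t-z|^{-2}dt$. Off the interval $S=\operatorname{supp}a$, define
\begin{equation}
\label{eq:GH}
G(z)=\frac1z+\int\frac{\alpha(t)e^{-it}}{z-t}\,dt,\qquad H=e^{iz}G,\qquad M=z^2fH,\qquad Q=z^2GG^*.
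\end{equation}
By (\ref{eq:f}), $f(z)=\frac{\sin z}{\pi z}+\int\alpha(t)\frac{\sin(z-t)}{\pi(z-t)}dt$. Therefore
\begin{equation}
\label{eq:HH}
H-H^*=2\pi if,\qquad Q=z^2H^2-2\pi iM,\qquad \lim_{z\to\infty}zG(z)=r(1).
\end{equation}
Set $T_j=jT$, $b_1=(1-\lambda)A|f(T)|$, $b_2=\lambda A|f(2T)|$, and
\[
B=B_1+B_2,\qquad B_j(z)=\frac{b_jT_jz}{T_j-z}.
\]

\begin{lem}
\label{lem:id}
For $z\in\C_+$,
\begin{align}
H(z)&=\frac1z+\int\frac{v(t)}{t-z}\,dt,\label{eq:H}\\
M(z)&=\int\frac{tz}{t-z}\,\rho(t)\,dt,\qquad \im M=\pi P[t^2\rho]\gtrsim\frac{y}{(1+|z|)^2},\label{eq:M}\\
z^2f'(z)H(z)&=\int\frac{z^2\sigma(t)}{(t-z)^2}\,dt+B(z),\label{eq:key}\\
f(z)H'(z)&=\int\frac{f(t)f'(t)}{t-z}\,dt-\frac{f(0)+B(z)}{z^2}.\label{eq:fH}
\end{align}
The zeros of $f$ are real and simple, and $H$ has no zeros in $\C_+\cup(\R\setminus S)$. Moreover, $|G(z)|\le C$ for $|y|\ge1$.
\end{lem}
{\it Proof.} For real $\tau$, we have $\int\frac{\sin(t-\tau)}{\pi(t-\tau)}\frac{dt}{t-z}=\frac{e^{i(z-\tau)}-1}{z-\tau}$. Inserting this in the formula for $f$ gives (\ref{eq:H}). For $g\in PW$, apply (\ref{eq:rep}) to the function $t\mapsto(g(t)-g(z))/(t-z)$, which is also in $PW$. The result is
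\begin{equation}
\label{eq:gH}
g(z)H(z)=\frac{g(0)}z+\int\frac{vg}{t-z}\,dt=\frac1{z^2}\int\frac{tz}{t-z}\,vg\,dt.
\end{equation}
Taking $g=f$ gives (\ref{eq:M}), where the lower bound comes from (\ref{eq:basic}). Taking $g=f'$, we have $vf'=(f^2/2)'+a|f|'$ almost everywhere, and integration by parts gives (\ref{eq:key}). To obtain (\ref{eq:fH}), differentiate the first equality in (\ref{eq:gH}) for $g=f$, subtract $f'H$, and use $\rho-\sigma=f^2/2$.

By (\ref{eq:M}), neither $f$ nor $H$ vanishes in $\C_+$. For real $x\ne0$, $H(x+iy)=O(\log(1/y))$ as $y\downarrow0$. A multiple zero of $f$ at $x$ would thus give $M(x+iy)=o(y)$, contrary to (\ref{eq:M}). A zero of $H$ at $x\in\R\setminus S$ would also be a zero of $f$, by (\ref{eq:HH}), and would give the same contradiction.

Let $y\ge1$. The definition of $G$ gives $|G(z)-G(\bar z)|\le2+2\pi A$. On the other hand, (\ref{eq:HH}) and (\ref{eq:basic}) give $|G(\bar z)|\le e^{-2}|G(z)|+2$. Together these bound $G(z)$ and $G(\bar z)$. \hfill$\Box$

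From now on $T$ is larger than a constant depending on $A$. The next lemma is the central estimate.

\begin{lem}
\label{lem:M}
There is $K=K(A)\ge2$ such that, in the region $\Lambda=\{z:y\ge K\ell(z)\}$,
\begin{equation}
\label{eq:Mconst}
M(z)=ic+O\Big(\sqrt{\frac{\ell(z)}{y}}+\frac{\log T}{T}\Big).
\end{equation}
Moreover, $b_1,b_2\lesssim T^{-2}\log T$ and $|r(1)|^2=2\pi c+O(T^{-1}\log T)$.
\end{lem}
{\it Proof.} The function $U=-\log|e^{iz}f(z)|$ is positive and harmonic in $\C_+$. For $y\ge1$, Lemma \ref{lem:id} gives $|e^{iz}f|=|M|/|z^2G|\gtrsim|z|^{-4}$, so $U\lesssim\ell(z)$. Harnack's inequality then yields
\[
|f'/f+i|=|\nabla U|\le U/y\lesssim\ell(z)/y .
\]
Next, use $z/(t-z)=t/(t-z)-1$, $0\le\sigma\le\rho$ and the Cauchy--Schwarz inequality to get
\[
\Big|\int\frac{z^2\sigma}{(t-z)^2}\,dt-c\Big|\le2\sqrt{\frac{c\,\im M}{y}}+\frac{\im M}{y}.
\]
The left side of (\ref{eq:key}) is $Mf'/f$. With $\varepsilon=\sqrt{\ell(z)/y}\le1$, we conclude that $|-iM-c-B|\lesssim\varepsilon(1+|M|)$. If $K$ is large, then $|M|\lesssim1+|B|$ in $\Lambda$, and
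\begin{equation}
\label{eq:MB}
|-iM-c-B|\le C\varepsilon(1+|B|)\le\tfrac14(1+|B|)\qquad\text{in }\Lambda .
\end{equation}
Since $\re(-iM)>0$, it follows that
\begin{equation}
\label{eq:sector}
-\re B\le c+\tfrac14(1+|B|)\qquad\text{in }\Lambda.
\end{equation}

We now bound $B$. We have $-B_j=b_jT_j(1+T_j/(z-T_j))$, so $-\re B_j\ge|B_j|/\sqrt2$ whenever $0<\arg(z-T_j)\le\pi/4$. At the point $z=2T+2K(1+i)\log T$ of $\Lambda$ this holds for both $j$. Hence (\ref{eq:sector}) bounds $|B_2|$ there, which means that $b_2\lesssim T^{-2}\log T$. At $z=T+2K(1+i)\log T$ we then have $B_2=O(T^{-1}\log T)$, and the same argument bounds $b_1$.

It follows that $|B(z)|\lesssim T^{-1}\log T+\ell(z)/y$, as one sees by treating $T/2\le|z|\le4T$ and its complement separately. Now (\ref{eq:MB}) gives (\ref{eq:Mconst}). Finally, $M(iy)\to i|r(1)|^2/(2\pi)$ as $y\to\infty$, by (\ref{eq:HH}). \hfill$\Box$

Put $Y(x)=2K\ell(x)$. For large $|x|$, the region $\Lambda$ contains every point $x'+iy$ with $|x'|\le2|x|$ and $y\ge Y(x)$.

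\begin{lem}
\label{lem:mass}
For real $x$, $|f(x)|\lesssim\sqrt{\ell(x)}/(1+|x|)$. Furthermore,
\begin{equation}
\label{eq:mass}
\int_T^{2T}\rho\,dt=\frac{c}{2\pi T}+O(T^{-6/5}).
\end{equation}
\end{lem}
{\it Proof.} For the first claim we may assume that $|x|$ is large. Let $Y=Y(x)$ and $g(t)=tf(t)\,\frac{\sin((t-x)/Y)}{(t-x)/Y}$. This function has spectrum in $[-2,2]$, and $\|g\|^2\le2Y\im M(x+iY)\lesssim Y$. Hence $|xf(x)|=|g(x)|\lesssim\sqrt Y$.

For the second claim, let $d\mu=t^2\rho\,dt$ and $E=[T,x]$ with $T\le x\le2T$. By Fubini's theorem and Lemma \ref{lem:M},
\[
\int P[\one_E](t+i\sqrt T)\,d\mu(t)=\frac1\pi\int_E\im M(s+i\sqrt T)\,ds=\frac c\pi|E|+O(T^{4/5}).
\]
The points within distance $T^{3/4}$ of an endpoint of $E$ have $\mu$-measure $O(T^{3/4})$, because $\im M$ is bounded at height $T^{3/4}$ above these endpoints. At all other points,
\[
|P[\one_E](t+i\sqrt T)-\one_E(t)|\lesssim T^{7/4}|t-iT|^{-2},
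\]
and the $\mu$-integral of the right side is $T^{3/4}\im M(iT)\lesssim T^{3/4}$. Thus $\mu([T,x])=\frac c\pi(x-T)+O(T^{4/5})$. Integration by parts against $t^{-2}$ gives (\ref{eq:mass}). \hfill$\Box$

\subsection{The Optimal Cost}

{\it Proof of Theorem \ref{thm:main}(i) and of the existence of $J_\infty$ and $\eta$.}
Write $V(T)=J(T)/(4\pi)$, and let $f_T$ be the switching function for $\lambda=0$. The function $V(T)$ is nonincreasing, so it has a limit $V_\infty\ge V_*$.

For fixed $T$, the value $V=\max_gD_a(g)$ is a convex function of $\lambda\in[0,1]$, with bounded subgradient $-A\int_T^{2T}|f|$. Hence
\begin{equation}
\label{eq:env}
V(T)-V(2T)=\int_0^1I(\lambda)\,\frac{d\lambda}{\lambda},\qquad I(\lambda)=\lambda A\int_T^{2T}|f|\,dt=\int_T^{2T}(\rho-f^2)\,dt .
\end{equation}
By (\ref{eq:mass}), $I(\lambda)\lesssim1/T$. The Cauchy--Schwarz inequality and (\ref{eq:mass}) also give $I(\lambda)\lesssim\lambda$. So $V(T)-V(2T)\lesssim T^{-1}\log T$, and summing over $T,2T,4T,\dots$ gives
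\[
V(T)-V_\infty\lesssim T^{-1}\log T.
\]

For two profiles $a\le a'$, (\ref{eq:dual}) and $D_a\ge D_{a'}$ imply $\|f_a-f_{a'}\|^2\le2(V_a-V_{a'})$. Consequently $f_T$ converges in $PW$ to a function $f_\infty$, and $\|f-f_\infty\|^2\lesssim T^{-1}\log T$ uniformly in $\lambda$. By (\ref{eq:rho}), $c=c_\infty+O(T^{-1/3})$ for some $c_\infty\ge V_*$. Since $|p(T,\pm1)|=|r(1)|$ when $\lambda=0$, Lemma \ref{lem:M} shows that $\eta$ exists and is positive, with $\eta^2=2\pi c_\infty$. Thus
\begin{equation}
\label{eq:eta}
2\pi c=\eta^2+O(T^{-1/3}).
\end{equation}

We return to (\ref{eq:env}). The range $\lambda\le1/T$ contributes $O(1/T)$. For $\lambda\ge1/T$, Lemma \ref{lem:mass} and the bound $I(\lambda)\lesssim1/T$ give
\[
\int_T^{2T}f^2\,dt\lesssim\frac1T\min\Big\{1,\frac{\sqrt{\log T}}{\lambda T}\Big\}.
\]
The integral of this bound against $d\lambda/\lambda$ over $[1/T,1]$ is $O(T^{-1}\log\log T)$. By (\ref{eq:mass}) and (\ref{eq:eta}),
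\[
V(T)-V(2T)=\frac{\eta^2}{4\pi^2}\,\frac{\log T}{T}+O\Big(\frac{\log\log T}{T}\Big).
\]
Summing over $T,2T,4T,\dots$ doubles the main term, and multiplication by $4\pi$ gives (i). \hfill$\Box$

\subsection{The Switching Times}

From now on $\lambda=0$, so $S=[0,T]$. By Lemma \ref{lem:id}, the switching times are exactly the zeros of $f$ in $(0,T)$. Let $n(t)$ count the zeros in $(0,t)$.

By (\ref{eq:H}), $\im H=\pi P[v]-y/|z|^2$. Lemma \ref{lem:mass} therefore lets us fix a large $R=R(A)$ such that $|f(t)|\le A/2$ for $|t|\ge R$ and
\[
|\im H|\le\tfrac32\pi A\qquad\text{in }\Omega=\{z\in\C_+:|z|>R\}.
\]
Define
\[
\Theta=\tanh\frac{H}{4A}\qquad\text{in }\Omega .
\]
In the strip $|\im w|\le3\pi/8$, the number $|\tanh w|$ is comparable to $\min\{1,|w|\}$, and $\tanh w$ lies in the same quadrant as $w$. In particular, $\Theta$ is bounded and has no zeros in $\Omega$.

On the real boundary $\im H=\pi v$, and $H$ extends analytically except at the $t_k$ and at $T$. At those points $v$ jumps, $H$ has a logarithmic singularity, and $\Theta\to\pm1$. Thus $\Theta$ is continuous and nonzero on $\overline\Omega$. Its boundary modulus is described by
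\[
h(t)=\begin{cases}\log|\Theta(t)|,&R\le t\le T,\\ \log|\kappa t\,\Theta(t)|,&t\le-R\ \text{ or }\ t>T,\\ 0,&|t|<R.\end{cases}
\]
Let $d(t)$ be the distance from $t$ to $[0,T]$.

\begin{lem}
\label{lem:h}
If $R$ is large enough, then
\begin{enumerate}
\item[(a)] $|h(t)|\lesssim t^{-1/2}$ on $[R,T]$, and $h$ has Lipschitz constant $O(1)$ on $[R,T-1]$;
\item[(b)] $|h(t)|\lesssim\min\{d(t),T\}^{-1/4}$ for $t\le-R$ and for $t\ge T+\log^2T$;
\item[(c)] $\int_T^{T+\log^2T}|h|\,dt\lesssim\log^2T$.
\end{enumerate}
\end{lem}
{\it Proof.} See Appendix \ref{apd:h}.

{\it Proof of Theorem \ref{thm:main}(ii).}
Choose the branch
\[
\log\Theta=\log M-2\log z-\log f+\log(\Theta/H),
\]
where $\log f$ is real at $0$ and the other logarithms are principal. Let $\vartheta(t)=\im\log\Theta(t)$ for $R<t<T$. If $f(t)\ne0$, then the boundary values satisfy $\arg f(t)=-\pi n(t)$ and $0<\arg M(t)<\pi$. Since $\Theta$ and $H$ lie in the same quadrant and $\vartheta$ is continuous,
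\begin{equation}
\label{eq:count}
\pi n(t)<\vartheta(t)<\pi n(t)+\pi\quad\text{if }f(t)\ne0,\qquad \vartheta(t_k)=k\pi .
\end{equation}

We recover $\vartheta$ from the boundary modulus. Define
\begin{align*}
F(z)&=\log(\kappa z)-iz+\log\Theta(z),\\
F_0(z)&=\frac{i}{2\pi}\big(\log(\kappa z)-i\pi\big)^2+\frac i\pi\int_T^\infty\log(\kappa\tau)\Big(\frac1{\tau-z}-\frac1\tau\Big)d\tau,\\
F_1(z)&=\frac1{\pi i}\int h(\tau)\Big(\frac1{\tau-z}-\frac1\tau\Big)d\tau .
\end{align*}
Then $\re F_0=P[\one_{(0,T)}\log(\kappa t)]$ and $\re F_1=P[h]$. For each fixed $T$, the function $\re F$ is bounded in $\Omega$, because $|ze^{-iz}\Theta|\to|r(1)|/(4A)\ne0$ at infinity. In particular, $h$ is bounded.

The real part of $W=F-F_0-F_1$ is therefore bounded in $\Omega$, and it vanishes at real points $t\ne T$ with $|t|>R$. By reflection, $W$ is analytic in $|z|>R$, including at infinity.

On the semicircle $|z|=2R$ we have $|H|\gtrsim y$, by (\ref{eq:M}) and (\ref{eq:basic}). Also, $\re F_0$ and $\re F_1$ are $O(1)$ there, the latter by Lemma \ref{lem:h}. Hence $|\re W|\lesssim1+|\log y|$ on this semicircle, uniformly in $T$. This bound is integrable, so the Schwarz formula gives
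\begin{equation}
\label{eq:W}
W(z)=W(\infty)+O(1/|z|),\qquad|z|\ge4R.
\end{equation}

Let $4R\le t\le T-2$. Expanding the kernel of $F_0$ in powers of $t/\tau$ gives
\[
\im F_0(t)=\frac{\log^2(\kappa t)}{2\pi}-\frac\pi2+\frac1\pi\Big[L\log\frac T{T-t}+\Li_2\Big(\frac tT\Big)\Big].
\]
Next,
\[
-\pi\im F_1(t)+\int_{-2T}^{2T}\frac{h(\tau)}{\tau}\,d\tau
=\operatorname{p.v.}\!\int_{-2T}^{2T}\frac{h(\tau)}{\tau-t}\,d\tau+\int_{|\tau|>2T}\frac{t\,h(\tau)}{\tau(\tau-t)}\,d\tau .
\]
We estimate the right side with Lemma \ref{lem:h}. The last integral is $O(T^{-1/4})$. In the principal value, the range $|\tau-t|\le1/t$ contributes $O(1/t)$ by the Lipschitz bound, and the rest of $[R,T]$ contributes $O(t^{-1/2}\log t)$. The ranges $[-2T,-R]$, $[T,T+\log^2T]$ and $[T+\log^2T,2T]$ contribute $O(t^{-1/4})$, $O(\log^2T/(T-t))$ and $O((T-t)^{-1/4})$, respectively.

Since $\vartheta(t)=t+\im F(t)$, collecting the terms independent of $t$ into $\theta_T$ gives
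\begin{equation}
\label{eq:phase}
\vartheta(t)=\varphi_T(t)+O\Big(t^{-1/4}+(T-t)^{-1/4}+\frac{\log^2T}{T-t}\Big),\qquad4R\le t\le T-2.
\end{equation}
With (\ref{eq:count}), this proves the formula in (ii) for $t_k\ge4R$.

It remains to study $\theta_T$. The functions $f_T$ have only real zeros and converge locally uniformly to $f_\infty$, with $f_\infty(0)>0$. By Hurwitz's theorem, $n(t)$ is eventually independent of $T$ whenever $f_\infty(t)\ne0$. Then (\ref{eq:count}) and (\ref{eq:phase}), at one such $t$, show that $\theta_T$ is bounded.

The same two formulas now show that each $t_k$ stays bounded as $T\to\infty$. Hence $t_k$ converges to the $k$th positive zero $t_k^\infty$ of $f_\infty$, counted with multiplicity. Applying (\ref{eq:phase}) at $t_k$ gives $\limsup\theta_T-\liminf\theta_T\lesssim(t_k^\infty)^{-1/4}$ for all large $k$, so $\theta_T$ converges. Finally, if $t_k<4R$, then $k=O(1)$ and $t_k\ge\pi V_*$, so the formula in (ii) holds trivially. \hfill$\Box$

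\subsection{The Number of Switches}

Formula (\ref{eq:phase}) loses accuracy at distance of order $\log T$ from the end of the pulse. On that scale the switches have a limiting density.

\begin{lem}
\label{lem:end}
For every fixed $X>0$,
\[
\lim_{T\to\infty}\frac{N(T)-n(T-XL)}{L}=\frac1\pi\int_0^X\sqrt{1+\frac{2}{\pi s}}\;ds .
\]
\end{lem}
{\it Proof.} See Appendix \ref{apd:end}.

{\it Proof of Theorem \ref{thm:main}(iii).}
Fix $X\ge1$. By (\ref{eq:count}) and (\ref{eq:phase}), as $T\to\infty$,
\[
\pi n(T-XL)=T-XL+\frac{L^2}{2\pi}+\frac L\pi\log\frac{T}{XL}+O(L/X)+o(L),
\]
where the constant in $O(L/X)$ does not depend on $X$. With $q=2/\pi$,
\[
\int_0^X\sqrt{1+q/s}\;ds=\sqrt{X(X+q)}+q\operatorname{arsinh}\sqrt{X/q}=X+\frac1\pi\log(2\pi eX)+O(1/X).
\]
Lemma \ref{lem:end} therefore gives
\[
\limsup_{T\to\infty}\frac1L\Big|\pi N(T)-T-\frac{L^2}{2\pi}-\frac L\pi\log\frac{2\pi eT}{L}\Big|\lesssim\frac1X .
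\]
Letting $X\to\infty$ completes the proof. \hfill$\Box$

\section{The Limiting Pulse and Minimum-Time Control}
\label{sec:long}

We return to general $\beta$, with $A$ and $\beta$ fixed. The first consequence is that the optimal pulses settle down to a single infinite pulse.

\begin{cor}
\label{cor:limit}
As $T\to\infty$, the optimal controls converge almost everywhere on $(0,\infty)$. Each switching time $t_k$ has a limit $t_k^\infty$, and
\[
\beta t_k^\infty=k\pi-\frac1{2\pi}\log^2\frac{4\pi Ak}{\beta\eta}-\theta+O(k^{-1/4}),\qquad k\to\infty .
\]
\end{cor}
{\it Proof.} The convergence follows from $f_T\to f_\infty\not\equiv0$, as in the proof of Theorem \ref{thm:main}(ii). Letting $T\to\infty$ in (ii) gives $\beta t_k^\infty+\frac1{2\pi}\log^2(\kappa t_k^\infty)+\theta=k\pi+O((t_k^\infty)^{-1/4})$. Thus $\beta t_k^\infty=k\pi+O(\log^2k)$, and we substitute this in the logarithm. \hfill$\Box$

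The limiting pulse is therefore not asymptotic to any periodic square wave. Its phase has derivative $\beta+\log(\kappa t)/(\pi t)$ in the approximation above, so its frequency approaches the edge of the band from outside.

\begin{cor}
\label{cor:time}
No admissible control of any finite duration has cost at most $J_\infty$. The infimum $T(\delta)$ of the durations for which the cost $J_\infty+\delta$ can be achieved satisfies
\[
T(\delta)\sim\frac{2\eta^2}{\pi}\,\frac{\log(1/\delta)}{\delta},\qquad\delta\downarrow0.
\]
\end{cor}
{\it Proof.} The function $J$ is nonincreasing, and $J(T)>J_\infty$ for large $T$ by Theorem \ref{thm:main}(i). This proves the first claim. The second follows by inverting (i). \hfill$\Box$

\begin{rmk}
\rm The $\frac3{2\pi^2}\log^2T$ extra switches have two sources. By (\ref{eq:count}) and (\ref{eq:phase}), asymptotically one third of them occur in $[0,T/2]$, where they come from the chirp of Corollary \ref{cor:limit}. The other two thirds occur in $[T/2,T]$ and are caused by the finite duration.
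\end{rmk}

\begin{rmk}
\rm A rotating frame, as in \cite{Li}, together with a complex rescaling of the state, reduces any frequency interval and any nonzero common initial state to (\ref{eq:sys}). The switches then become phase reversals of a carrier at the centre of the band. Since the optimal control of (\ref{eq:sys}) is real, it also remains optimal if the two components of $\alpha$ are bounded by $A$ separately. Indeed, replacing $\alpha$ by $\re\alpha$ does not increase the cost.
\end{rmk}

\section{Conclusion}

For a band of oscillators with a common initial state and a fixed amplitude bound, we determined the long-horizon behaviour of the optimal cost, the switching times away from the ends of the pulse, and the number of switches. The source of the logarithms is visible in the proof. The density $\rho=f^2+a|f|$ has local mean close to $c/(\pi t^2)$, both inside and outside the control interval. The switching function thus has average size of order $t^{-2}$ where the control acts and $|t|^{-1}$ where it does not, and the conjugate function of this imbalance is the chirp.

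We have not found closed forms for $J_\infty$, $\eta$ or $\theta$, and our estimates are not uniform in $A/\beta$. The positivity in (\ref{eq:M}) uses the common initial state. Whether the same switching law holds for frequency-dependent initial states remains open.

\appendices
\section{}
\label{apd:h}

{\it Proof of Lemma \ref{lem:h}.}
(a) On $(R,T)$ we have $|\im H|=\pi(A+|f|)$ between the switching times. A direct computation gives
\[
h=\operatorname{artanh}\frac{\sin(\pi|f|/2A)}{\cosh(\re H/2A)} .
\]
Since $|f|\le A/2$, we get $|h|\lesssim|f|\lesssim t^{-1/2}$, and $|h'|\lesssim|f'|+|fH'|$ between the switching times. In (\ref{eq:fH}), the function $ff'$ has norm $O(1)$ and spectrum in $[-2,2]$, so its Cauchy integral is bounded in $\C_+$. Also $B(t)/t^2=O(1)$ on $[R,T-1]$, by Lemma \ref{lem:M}. Hence $h'$ is bounded. Since $h$ is continuous, (a) follows.

(b) In $\Lambda$ we have $|z^2H^2|\lesssim|z|^2e^{-2y}\le e^{-y}$. Thus (\ref{eq:HH}), (\ref{eq:Mconst}) and (\ref{eq:eta}) give
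\begin{equation}
\label{eq:Q}
Q(z)=\eta^2+O\big(\sqrt{\ell(z)/|y|}+T^{-1/3}\big)
\end{equation}
in $\Lambda$ and, since $Q=Q^*$, in its mirror image. We extend this estimate to the real axis.

If $d(\re z)\ge1$, then $|G'(z)|\le1+A$, and so $|G(z)|\le C$ by Lemma \ref{lem:id}. Take $|x|$ large with $d=d(x)\ge2$, put $Y=Y(x)$, and consider the rectangle $|\re z-x|\le d/2$, $|\im z|\le Y$. We have $|Q|\le C$ on its horizontal sides and $|Q|\le Cx^2$ on its vertical sides. Comparison with the harmonic function
\[
\frac{\cosh((\re z-x)/Y)\,\cos(\im z/Y)}{\cosh(d/2Y)\,\cos1}
\]
bounds the subharmonic function $\log^+|Q|$ on the vertical midline. Together with (\ref{eq:Q}), this gives
\begin{equation}
\label{eq:logQ}
\log^+|Q(x+iy)|\lesssim1+\ell(x)\exp\Big(-\frac{d(x)}{4K\ell(x)}\Big),\qquad y\in\R .
\end{equation}

Now let $t\le-R$ or $t\ge T+\log^2T$, so that $d(t)\gtrsim\ell(t)^2$. By (\ref{eq:logQ}), $Q$ is bounded on the circle $|z-t|=d(t)/2$. Hence (\ref{eq:Q}), with $\ell(t)$ in place of $\ell(z)$, holds on the whole circle. Averaging over the circle gives
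\[
Q(t)-\eta^2=O\big(\sqrt{\ell(t)/d(t)}+T^{-1/3}\big)=O\big(\min\{d(t),T\}^{-1/4}\big).
\]
Since $Q(t)=t^2|H(t)|^2$, we have $H(t)=O(1/|t|)$ and $\Theta=\frac H{4A}(1+O(t^{-2}))$. Therefore $h=\frac12\log(Q/\eta^2)+O(t^{-2})$, which proves (b).

(c) On $(T,T+2]$ we have $h\lesssim\log T$, because $\Theta$ is bounded. On $[T+2,T+\log^2T]$ we have $h\le C+\frac12\log^+Q$. By (\ref{eq:logQ}), the positive part of $h$ has integral $O(\log^2T)$.

For the negative part, $|H|\ge|\im H|=\pi|f|$ gives $t^2|H|^2\ge\pi|M|$. It follows that $h\ge-C-|M|^{-1/2}$. The function $\re\,(-iM)^{-1/2}$ is positive and harmonic in $\C_+$, and is at least $|M|^{-1/2}/\sqrt2$. Hence, at $z_0=T+i\log^2T$,
\[
P[\,|M|^{-1/2}](z_0)\le\sqrt2\,|M(z_0)|^{-1/2}\le C,
\]
by Lemma \ref{lem:M}. The Poisson kernel of $z_0$ is at least $1/(2\pi\log^2T)$ on the interval in question, and (c) follows. \hfill$\Box$

\section{}
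\label{apd:end}

We use two standard facts. First, a sequence of subharmonic functions on a domain that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L_{1,\rm loc}$ to a subharmonic function. Along it, the Riesz measures converge weakly, and the upper limit of the suprema over a compact set is at most the supremum of the limit \cite[Theorem 4.1.9]{Hor}. Second, the value of a subharmonic function at a point equals its upper limit along any segment ending at that point \cite[Section 3.8]{Ran}.

{\it Proof of Lemma \ref{lem:end}.}
Write $z=T+L\zeta$ with $\zeta=\xi+i\nu$, and set
\[
u_T(\zeta)=L^{-1}\log|T^2f(z)| .
\]
These functions are subharmonic in $\C$, even in $\nu$, harmonic off $\R$, and locally bounded above by (\ref{eq:basic}). The Riesz measure $\frac1{2\pi}\Delta u_T$ assigns mass $1/L$ to each rescaled zero of $f$. We identify the limit of $u_T$ in three steps.

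\emph{Step 1: Bounds.} By Lemma \ref{lem:M}, $|M(z)-ic|\le c/2$ at $\zeta=iK_1$, for a large fixed $K_1$. By the Schwarz--Pick lemma, $M(z)$ stays in a compact subset of $\C_+$ when $\zeta$ does. In particular,
\begin{equation}
\label{eq:logM}
L^{-1}\log|M(z)|\to0\qquad\text{locally uniformly for }\zeta\in\C_+ .
\end{equation}
Since $|H|\le Ce^{-y}$ for $y\ge1$, we get $\liminf u_T\ge\nu$ in $\C_+$.

For an upper bound, note that $e^{iz}f$ is bounded in $\C_+$, so $\log|z^2e^{iz}f|\le P[\log|t^2f|]$. We have $t^2|f|\le t^2\rho/A$ on $(0,T)$, and $t^2|f|\le|t|\sqrt{t^2\rho}$ everywhere. Thus
\[
\log|t^2f|\le C+t^2\rho+\one_{\R\setminus(0,T)}\log|t| .
\]
At $z=T+L\zeta$, the Poisson integral of $t^2\rho$ is $O(1)$. That of the last term is $L(1-\arg\zeta/\pi)+o(L)$. Hence every sequence $T\to\infty$ has a subsequence along which $u_T$ converges to a subharmonic function $u$, harmonic off $\R$, with
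\begin{equation}
\label{eq:u}
0\le u(\zeta)-|\nu|\le1-|\arg\zeta|/\pi,\qquad\nu\ne0 .
\end{equation}
In particular, $u=0$ on $(-\infty,0)$ and $0\le u\le1$ on $[0,\infty)$.

Let $m=-(u_\xi-iu_\nu)$ in $\C_+$. It is the limit of $-f'/f$. Because $f$ is real, of exponential type, and has only real zeros, Hadamard's factorization gives $\im m\ge0$. By (\ref{eq:u}), $m(i\nu)\to i$ as $\nu\to\infty$.

\emph{Step 2: $u$ is harmonic near the open set $\mathcal G=\{\xi>0:u(\xi)<1\}$.} Take a disc $\mathcal D$ centred at a point of $\mathcal G$, whose closure lies in the right half-plane and in $\{u<1\}$. Then $zf(z)\to0$ uniformly for $\zeta\in\mathcal D$. The functions $H$ and $M$ are analytic there, and (\ref{eq:HH}) gives
\[
M=M^*+2\pi iz^2f^2 .
\]
With (\ref{eq:logM}), this shows that $\limsup L^{-1}\log|M|\le0$ in the lower half of $\mathcal D$.

The subharmonic functions $L^{-1}\log|H(z)|$ are bounded above on $\mathcal D$ and converge to $-u$ in its upper half. Along a further subsequence they converge to a subharmonic function $\psi$ on $\mathcal D$. The sum $u+\psi$ is nonpositive and vanishes in the upper half of $\mathcal D$. By the maximum principle it vanishes identically. Both $u$ and $-u$ are therefore subharmonic in $\mathcal D$.

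\emph{Step 3: Identification of $u$.} If $\mathcal G$ contains an interval of length $2s$, then $u$ is harmonic in the disc with that diameter. The mean value property and $u\ge|\nu|$ then give $2s/\pi\le1$. So the components of $\mathcal G$ are bounded.

On a component, $m$ is real and nondecreasing, because $\im m\ge0$ above it. Thus $u$ is concave there, and it tends to its values at the endpoints. These values equal $1$ at positive endpoints. A concave function that is less than $1$ cannot equal $1$ at both ends, so the left endpoint must be $0$. Hence $\mathcal G=(0,q)$ for some $q\ge0$, and $u_\xi>0$ on $\mathcal G$.

The bounded harmonic function $u-\nu$ has boundary values $0$ on $(-\infty,0)$ and $1$ on $(q,\infty)$. It extends across these intervals by reflection, and $m$ is purely imaginary on them. Consequently $\arg m$ has boundary values $\pi$ on $(0,q)$ and $\pi/2$ almost everywhere else. These values and the normalization at infinity determine
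\[
m(\zeta)=i\sqrt{\frac{\zeta-q}{\zeta}} .
\]
The singularity at $0$ is integrable, so $u$ is continuous. Its increase from $0$ to $1$ requires
\[
1=\int_0^q\sqrt{\frac{q-\xi}{\xi}}\,d\xi=\frac{\pi q}{2},
\]
that is, $q=2/\pi$. The limit $u$ is thus independent of the subsequence. Its Riesz measure has no atoms, and on $(-\infty,0)$ it equals $\pi^{-1}\sqrt{1+q/|\xi|}\,d\xi$. Weak convergence of the Riesz measures, applied to $[-X,0)$, proves the lemma. \hfill$\Box$

\end{document}
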